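\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\md}{\mathrm d}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\step}[1]{\medskip\noindent\emph{Step #1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
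\numberwithin{equation}{section}

\begin{document}

\title{Time-Dependent Discounting and a One-State Inverse Problem for Stochastic Recursive Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of an infinite horizon zero-sum stochastic recursive differential game is determined by its value at one state, when the discount rate ranges over all continuous functions of time above a large constant. We consider time-homogeneous games on $\R^n$ with smooth, uncontrolled, uniformly elliptic noise and a generator independent of $y$. The Hamiltonian is assumed to be smooth near zero gradient, with an invertible Hessian there, and to satisfy an observability rank condition. We first prove that the data determine the dimension and, up to one global change of the state variable, the value at every state for each of these rates. We then show that the Taylor series of the Hamiltonian at zero gradient is determined as well, with one exception: if the game splits into separate subgames, the correlations between their noises are not seen. For Hamiltonians that are uniformly analytic near zero gradient, this gives a necessary and sufficient condition for two games to have the same data. The main geometric step is a splitting theorem for flow-invariant spaces of bounded functions closed under a possibly indefinite inner product of gradients. Finally, a smooth example shows that constant rates above the same bound do not suffice, even when the value is observed at every state.
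\end{abstract}

\section{Introduction}

The theory of stochastic differential games usually starts from given dynamics and payoffs, and describes the value through a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation; see Fleming and Souganidis \cite{FS}. Backward stochastic differential equations (BSDEs) \cite{PP} allow the payoff to be recursive, and Buckdahn and Li \cite{BL} treated the resulting games on a finite horizon. On an infinite horizon, the BSDE theory of \cite{BH,Ro} leads to games with a constant discount rate, as in \cite{BLZ}. Huang and Wei \cite{HW} recently allowed the rate $\rho$ to depend on time, and proved that the value $W^\rho$ is the unique bounded viscosity solution of a non-autonomous HJBI equation. Non-autonomous games with jumps are studied in \cite{LWW}.

A time-dependent rate can also be used to probe a game. Fix time-homogeneous coefficients and one initial state $x_0$, and suppose that we only know the functional
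\begin{equation}\label{data}
\rho(\cdot)\longmapsto W^\rho(0,x_0).
\end{equation}
What does it reveal about the game? If there are no controls and the payoff is additive, then
$$
W^\rho(0,x_0)=\int_0^\infty e^{-\int_0^s\rho(r)\,\md r}\,\mathbb E f(X_s)\,\md s .
$$
In that case \eqref{data} carries exactly the mean reward curve, which does not even fix the dimension of the state. We show that a nonlinear Hamiltonian changes the answer, whether the nonlinearity comes from the players or from the BSDE.

Inverse problems in control go back to Kalman \cite{Ka}. They usually recover costs from optimal behavior on a known state space; see \cite{Na} for diffusions and \cite{GH} for linear-quadratic stochastic games. Cao, Cohen and Szpruch \cite{CCS} used variation of the discount for this purpose: they identify rewards from the policies of an entropy-regularized decision process at two discount factors, the transitions being known. For partial differential equations, the use of nonlinear interactions to recover an unknown geometry is due to Kurylev, Lassas and Uhlmann \cite{KLU}. The closest results we know of are those of Tzou \cite{Tz} and of Nursultanov, Oksanen and Tzou \cite{NOT}, who observe a nonlinear wave at one point, and an elliptic analogue by Salo and Tzou \cite{ST}. In those works the experimenter is free to choose the spatial shape of the input. For the heat equation, \cite{HLYZ} recovers a manifold from one specially designed source, with observation on an open set. In \eqref{data} neither the input nor the output has a spatial variable, and the source term $f$ is itself unknown. We are not aware of an earlier uniqueness theorem for such data.

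Our assumptions are the following. The noise is smooth, uncontrolled and uniformly elliptic, and the generator does not depend on $y$. The Hamiltonian is smooth near zero gradient, and its Hessian in the gradient variable is invertible there. Any signature is allowed, so each player may dominate in some directions. Finally, an observability rank condition excludes redundant coordinates.

Under these assumptions, Theorem \ref{main} shows that two games with the same functional \eqref{data}, on all continuous rates above a large constant, are related by a global diffeomorphism of their state spaces. It matches their values at all states for these rates. It also matches their Hamiltonians to infinite order at zero gradient, apart from one ambiguity. Each game has a canonical local decomposition into subgames that interact only through the correlation of their noises, and these correlations are not determined. If the Hamiltonians are uniformly analytic near zero gradient, the converse holds too, so that we obtain all games of this class with given data. These are uniqueness results; we do not address stability, controlled volatility, or generators depending on $y$.

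The proof has three parts. First, we regard $\rho$ as a scalar control acting on the HJBI equation and study the polynomials that vanish on its reachable set, in the spirit of Sontag \cite{So}. We find that the closed span of the reachable set is invariant under a group of gradient flows, which lets us move the observation point. Generating new directions through a nonlinearity is the saturation idea of Agrachev and Sarychev \cite{AS}, and Beauchard and Pozzoli \cite{BP} obtained gradient flows in this way for Schr\"odinger equations. Second, we construct the diffeomorphism by the orbit argument behind Sussmann's uniqueness theorem for minimal realizations \cite{Su}; our rank condition is modeled on \cite{HK}. Third, we determine the jets of the resulting function space by a splitting theorem, Theorem \ref{split}. Related recent work constructs saturating families for the squared gradient on compact Riemannian manifolds \cite{BDP}, and shows that all gradient fields on a compact manifold together generate every vector field \cite{KMP}. Here the family cannot be chosen, so we must describe every way in which it can fail to have arbitrary jets.

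Section 2 develops the invariance properties for a semilinear parabolic equation. Section 3 introduces the game, proves the identification theorem and then the splitting theorem, and closes with consequences and counterexamples.

\section{Semilinear Parabolic Equations with a Variable Discount Rate}

We begin with notation. In this section $M$ is either $\R^n$ or the disjoint union of two Euclidean spaces. In the second case a function on $M$ is a pair, operators act componentwise, and $1$ means $(1,1)$.
\begin{itemize}
\item $C^k$ is the space of functions on $M$ whose derivatives of order at most $k$ are bounded and uniformly continuous. Its norm is $\|\cdot\|_k$.
\item $\cX=\bigcap_kC^k=C_b^\infty(M)$, with its Fr\'echet topology.
\item A \emph{polynomial} on $\cX$ is a finite sum of maps $w\mapsto\widetilde\Pi(w,\dots,w)$, where $\widetilde\Pi$ is a real symmetric multilinear form that is bounded for some $\|\cdot\|_k$.
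\end{itemize}
For a constant $\kappa>0$, consider
\begin{equation}\label{pde}
\partial_tw=\tfrac12\tr\big(a(x)D^2w\big)+h(x,Dw)-\kappa w,\qquad w(0)=\phi\in\cX,
\end{equation}
under the following conditions.
\begin{itemize}
\item[\bf(A1)] The matrix $a$ is symmetric, uniformly positive definite, and of class $C_b^\infty$.
\item[\bf(A2)] The function $h$ is of class $C_b^\infty$ in $(x,p)$.
\end{itemize}
Let $h_j(x,p)$ be the term of degree $j$ in the Taylor series of $h(x,\cdot)$ at $p=0$. Set
$$
f=h(\cdot,0),\qquad q=D_p^2h(\cdot,0),\qquad L\phi=\tfrac12\tr(aD^2\phi)+h_1(\cdot,D\phi),
$$
$$
F_j(\phi)=h_j(\cdot,D\phi)\quad(j\ges2),\qquad Q(\phi,\psi)=\langle qD\phi,D\psi\rangle,\qquad N(\phi)=h(\cdot,D\phi)-f-h_1(\cdot,D\phi).
$$
Thus $F_2(\phi)=\frac12Q(\phi,\phi)$, $N(0)=0$ and $N'(0)=0$.

We use the following standard facts; see \cite{Lu,He}. The operator $L$ generates a semigroup $P_t$ that is strongly continuous on every $C^k$ and satisfies
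\begin{equation}\label{smooth}
\|P_t\phi\|_{k+1}\les C_kt^{-1/2}\|\phi\|_k,\qquad 0<t\les1.
\end{equation}
The map $t\mapsto P_t\phi$ is real analytic from $(0,\infty)$ into every $C^k$. Equation \eqref{pde} is equivalent to
\begin{equation}\label{mild}
w(t)=e^{-\kappa t}P_t\phi+\int_0^te^{-\kappa(t-s)}P_{t-s}\big(f+N(w(s))\big)\,\md s .
\end{equation}
Its Picard iterates converge in $C([0,T];C^1)$ for every $T$, since $N:C^1\to C^0$ is Lipschitz. They are bounded in every $C^k$, since $\|N(w)\|_{k-1}\les C(1+\|w\|_k)$ with $C$ depending only on $k$ and a bound for $\|w\|_{k-1}$. By interpolation they converge in $C([0,T];\cX)$. We write $S_t^\kappa\phi$ for the solution. It is $C^1$ in $t$ with values in $\cX$, and it depends smoothly on $\phi$ in each $C^k$, $k\ges1$.

Fix $\lambda>0$. We shall work with four objects.
\begin{itemize}
\item $\cR$ is the smallest subset of $\cX$ that contains $0$ and is stable under $S_t^\kappa$ for $t\ges0$, $\kappa\ges\lambda$, and under multiplication by numbers in $[0,1]$.
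\item $\cV$ is the closed linear span of $\cR\cup\{1\}$ in $\cX$.
\item $\cA$ is the smallest closed subspace of $\cX$ that contains $1$ and $f$ and is stable under all $P_t$ and all $F_j$, $j\ges2$. It is also stable under $L$ and $Q$.
\item $G$ is the group generated by the flows of the vector fields $qD\phi$, $\phi\in\cA$.
\end{itemize}

\begin{proposition}\label{inv}
Under {\bf(A1)}--{\bf(A2)}, we have $\cA\subset\cV$, $P_t\cV\subset\cV$ for $t\ges0$, and $Q(\cA,\cV)\subset\cV$.
\end{proposition}

\begin{proof}
Let $\cI$ be the space of polynomials vanishing on $\cR$. Since $\e\cR\subset\cR$ for $\e\in[0,1]$, it contains the homogeneous parts of its elements. In Steps 1 and 2 we may therefore take $\Pi\in\cI$ homogeneous of degree $m\ges1$. Write $S_t=S^\lambda_t$.

\step1 For $w\in\cR$ and $0<\e\les1$, differentiate $\Pi(S_t(\e w))=0$ at $t=0$ and divide by $\e^{m-1}$. This gives
$$
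\Pi'(w)\big[f+\e(L-\lambda)w+N(\e w)\big]=0.
$$
Taking Taylor coefficients at $\e=0$, we see that the polynomials
\begin{equation}\label{der}
w\mapsto\Pi'(w)f\quad\text{and}\quad w\mapsto\Pi'(w)F_j(w),\ j\ges2,\quad\text{belong to }\cI.
\end{equation}

\step2 We prove that $\Pi\circ P_t\in\cI$. Choose $k\ges1$ such that $\Pi$ is bounded on $\{\|w\|_k\les1\}$, and give the space of all such $m$-homogeneous polynomials the supremum norm on this ball. On that space define
$$
T_\delta\Pi=\Pi\circ(e^{-\lambda\delta}P_\delta),\qquad
(K_\delta\Pi)(w)=\frac1{m!}\,\partial_\e^m\,\Pi\big(S_\delta(\e w)\big)\Big|_{\e=0}.
$$
If $\Pi$ vanishes on $\cR$, so does $K_\delta\Pi$.

Let $w_j(t)$ be the coefficient of $\e^j$ in the Taylor series of $S_t(\e w)$. Uniformly for $\|w\|_k\les1$ and $\delta\les1$,
\begin{equation}\label{coef}
\|w_0(\delta)\|_k\les C\delta,\quad
\|w_1(\delta)-e^{-\lambda\delta}P_\delta w\|_k\les C\delta^{3/2},\quad
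\|w_j(\delta)\|_k\les C\delta^{1/2}\ \ (2\les j\les m).
\end{equation}
The first bound holds because $w_0(t)=S_t0$. For the others, differentiate \eqref{mild} in $\e$. By \eqref{smooth} and the singular Gronwall inequality, the $w_j$ are bounded in $C^k$. For $j=1$ the source term is $N'(w_0(s))w_1(s)$, which is $O(s)$ in $C^{k-1}$. For $j\ges2$ the initial value is zero and the source is bounded in $C^{k-1}$. Using \eqref{smooth} again gives \eqref{coef}.

Now
$$
(K_\delta\Pi)(w)=\sum_{j_1+\dots+j_m=m}\widetilde\Pi\big(w_{j_1}(\delta),\dots,w_{j_m}(\delta)\big).
$$
Every multi-index other than $(1,\dots,1)$ has an entry $0$ and an entry at least $2$. Hence $\|K_\delta-T_\delta\|\les C\delta^{3/2}$ in operator norm. Since $T_t$ is a locally bounded semigroup, expanding the power yields
$$
\|K_{t/l}^{\,l}-T_t\|\les C_t\big(\exp(C_t\,l^{-1/2})-1\big)\longrightarrow0\qquad(l\to\infty).
$$
Thus $T_t\Pi$ vanishes on $\cR$, and so does $\Pi\circ P_t$.

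\step3 Consider the closed subspace
$$
\cT=\{\phi\in\cX:\ \Pi'(w)\phi=0\ \text{ for all }\Pi\in\cI,\ w\in\cR\}.
$$
It contains $f$ by \eqref{der}. Let $\phi\in\cT$. Differentiation in the direction $\phi$ preserves $\cI$, so by Taylor's formula translation by any multiple of $\phi$ preserves $\cI$. Translate by $-s\phi$, apply \eqref{der}, and translate back. We obtain $\Pi'(w)F_j(w+s\phi)=0$ for $\Pi\in\cI$, $w\in\cR$ and $s\in\R$. The coefficient of $s^j$, and the coefficient of $s$ when $j=2$, give
\begin{equation}\label{T}
F_j(\phi)\in\cT,\qquad Q(\phi,w)\in\cT\quad(w\in\cR).
\end{equation}
Next let $0\les s\les t$. Compose $\Pi\in\cI$ with $P_s$, differentiate in the direction $\phi$, and compose with $P_{t-s}$. By Step 2,
$$
\Pi'(P_tw)P_s\phi=0,\qquad w\in\cR,\ t\ges s.
$$
For fixed $s$ the left side is analytic in $t>0$ and continuous at $t=0$. It therefore vanishes at $t=0$, which means that $P_s\phi\in\cT$. Consequently $\cA\subset\cT+\R1$.

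\step4 A continuous linear functional that vanishes on $\cV$ belongs to $\cI$. It vanishes on $\cT$ by definition, and on $P_t\cR$ by Step 2. The Hahn--Banach theorem gives $\cT\subset\cV$ and $P_t\cR\subset\cV$. Together with \eqref{T}, this proves the three inclusions.
\end{proof}

The next lemma turns these inclusions into invariance under changes of variable.

\begin{lemma}\label{flow}
Under {\bf(A1)}--{\bf(A2)}, both $\cA$ and $\cV$ are stable under $\psi\mapsto\psi\circ\gamma$ for every $\gamma\in G$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be $\cA$ or $\cV$. Take $\psi\in\mathcal Y$ and $\phi\in\cA$, and let $\gamma_t$ be the flow of $qD\phi$. For $0<\e\les1$, let $P^\e_t$ be the semigroup of $\e L+Q(\phi,\cdot)$. Then $P_t^\e\psi$ is the limit in $\cX$ of the Picard iterates of
$$
w(t)=P_{\e t}\psi+\int_0^tP_{\e(t-s)}Q(\phi,w(s))\,\md s .
$$
Since $\mathcal Y$ is closed and stable under $P_t$ and $Q(\phi,\cdot)$, we get $P^\e_t\psi\in\mathcal Y$. Differentiating the associated stochastic flow shows that $P_t^\e$ is bounded on each $C^k$, uniformly in $\e$ and locally uniformly in $t$. Hence
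$$
P_t^\e\psi-\psi\circ\gamma_t=\e\int_0^tP^\e_{t-s}L(\psi\circ\gamma_s)\,\md s\longrightarrow0\quad\text{in }\cX,
$$
and $\psi\circ\gamma_t\in\mathcal Y$ for $t\ges0$. Negative times are covered by $-\phi$.
\end{proof}

In the analytic case the inclusion $\cA\subset\cV$ is an equality.

\begin{lemma}\label{analytic}
Assume {\bf(A1)}--{\bf(A2)}. Suppose that, for some $r>0$, we have $|Dw|\les r$ for all $w\in\cR$, and $\sum_jh_j$ converges to $h$ on $M\times\{|p|\les2r\}$, uniformly together with each of its derivatives. Then $\cR\subset\cA$.
\end{lemma}

\begin{proof}
If $\phi\in\cA$ and $|D\phi|\les2r$, then $N(\phi)=\sum_{j\ges2}F_j(\phi)\in\cA$. Let $w\in\cR\cap\cA$ and $\kappa\ges\lambda$. On a short time interval, the Picard iterates of \eqref{mild} starting from the constant curve $w$ have gradients bounded by $2r$, so they stay in $\cA$. Thus $S_t^\kappa w\in\cA$ for small $t$. As $\cA$ is closed and $S_t^\kappa w\in\cR$, this extends to all $t$. So $\cR\cap\cA$ has all the properties that define $\cR$.
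\end{proof}

\section{Identification of the Infinite Horizon Stochastic Recursive Differential Game}

Let $B$ be a $d$-dimensional Brownian motion, and let $U,V$ be compact metric spaces. Write $\cP_\lambda$ for the set of continuous functions $\rho:[0,\infty)\to[\lambda,\infty)$. Given $\rho\in\cP_\lambda$ and progressively measurable controls $u,v$ with values in $U,V$, consider
$$
\md X_s=b(X_s,u_s,v_s)\,\md s+\sigma(X_s)\,\md B_s,\qquad X_t=x\in\R^n,
$$
and the solution with bounded $Y$ of
$$
Y_s=Y_T+\int_s^T\big(g(X_\tau,Z_\tau,u_\tau,v_\tau)-\rho(\tau)Y_\tau\big)\,\md\tau-\int_s^TZ_\tau\,\md B_\tau,\qquad t\les s\les T<\infty .
$$
The lower value is $W^\rho(t,x)=\essinf_\beta\esssup_uY_t^{t,x;u,\beta(u)}$, where $\beta$ runs over the nonanticipative strategies of the second player. The Hamiltonian is
$$
H(x,p,A)=\tfrac12\tr\big(a(x)A\big)+h(x,p),\qquad a=\sigma\sigma^\top,
$$
$$
h(x,p)=\sup_{u\in U}\inf_{v\in V}\big\{b(x,u,v)\cdot p+g(x,p\sigma(x),u,v)\big\}.
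$$
Everything below also applies to upper values, with $\inf\sup$ in the definition of $h$. We impose the following conditions.
\begin{itemize}
\item[\bf(H1)] $\sigma\in C_b^\infty$ and $a$ is uniformly positive definite. The functions $b,g$ are continuous, and Lipschitz in $x$ and $(x,z)$ respectively, uniformly in $(u,v)$. Both $b$ and $g(\cdot,0,\cdot,\cdot)$ are bounded.
\item[\bf(H2)] For some $r>0$, $h\in C_b^\infty(\R^n\times\{|p|<3r\})$, and $q(x)=D_p^2h(x,0)$ is invertible for every $x$.
\end{itemize}
Multiply $h$ by a smooth cutoff in $p$ that equals $1$ on $\{|p|\les2r\}$ and has compact support in $\{|p|<3r\}$. Then Section 2 applies. The objects $f,L,P_t,h_j,\cA$ and $G$ do not depend on the cutoff.
\begin{itemize}
\item[\bf(H3)] (Observability.) For every $x$, the gradients $D\phi(x)$, $\phi\in\cA$, span $\R^n$.
\end{itemize}
It is enough for {\bf(H3)} that the gradients $DP_sf(x)$, $s\ges0$, of the expected rewards span $\R^n$ at every $x$. For the converse part of our theorem we also need analyticity.
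\begin{itemize}
\item[\bf(H4)] The series $\sum_jh_j$ converges to $h$ on $\R^n\times\{|p|\les2r\}$, uniformly together with each of its derivatives.
\end{itemize}
For example, let $U,V$ be unit balls, $b=b_0(x)+b_1(x)u+b_2(x)v$ and $g=f(x)-\frac12|u|^2+\frac12|v|^2$, with $C_b^\infty$ coefficients. Then $h$ is quadratic for small $p$ and $q=b_1b_1^\top-b_2b_2^\top$. Conditions {\bf(H2)} and {\bf(H4)} hold whenever this matrix is everywhere invertible.

We use the following result of Huang and Wei \cite[Theorem 3.5 and (3.7)]{HW}, whose dissipativity assumption is automatic for large $\lambda$. Under {\bf(H1)}, for all large $\lambda$ and all $\rho\in\cP_\lambda$, the function $W^\rho$ is deterministic and is the unique bounded continuous viscosity solution of
\begin{equation}\label{hjbi}
\partial_tW-\rho(t)W+H(x,DW,D^2W)=0,\qquad (t,x)\in[0,\infty)\times\R^n.
\end{equation}
Moreover, it is Lipschitz in $x$ with constant $C/\lambda$, where $C$ does not depend on $\rho$ or $\lambda$. We call $\lambda$ \emph{admissible} if this holds and $C/\lambda\les r$. Every sufficiently large $\lambda$ is admissible, and then the cutoff does not affect \eqref{hjbi}.

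Two games will be indexed by $1$ and $2$, with a common $r$. We regard them as a single equation on $M=\R^{n_1}\sqcup\R^{n_2}$, with value $W^\rho=(W_1^\rho,W_2^\rho)$. The next lemma covers one game or two.

\begin{lemma}\label{link}
Assume {\bf(H1)}--{\bf(H2)}, and let $\lambda$ be admissible. The sets $\cR$ and $\{W^\rho(t,\cdot):\rho\in\cP_\lambda\}$ have the same closure in $C^0$, for each $t\ges0$. In particular, $|Dw|\les r$ for all $w\in\cR$.
\end{lemma}

\begin{proof}
Let $\cR'$ consist of the functions $S^{\kappa_1}_{t_1}\cdots S^{\kappa_l}_{t_l}0$ with all $\kappa_i\ges\lambda$. By the maximum principle, $S_t^\kappa$ is nonexpansive in $C^0$, and $\|S_t^\kappa\phi-e^{-\kappa t}\phi\|_0\les C_\phi t$ with $C_\phi$ independent of $\kappa$. Thus $S^\kappa_{\theta/\kappa}\phi\to e^{-\theta}\phi$ uniformly as $\kappa\to\infty$, and $\cR'$ is dense in $\cR$ for $\|\cdot\|_0$.

The elements of $\cR$ are bounded by $C_0=\|f\|_0/\lambda$. For $\phi\in\cR$ and $\kappa\ges\lambda$, the smooth function $s\mapsto S^\kappa_{T-s}\phi$ solves \eqref{hjbi}, with the cutoff, up to an error of at most $C_0|\rho(s)-\kappa|$. Comparison gives
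\begin{equation}\label{comp}
\|W^\rho(s,\cdot)-S^\kappa_{T-s}\phi\|_0\les e^{-\lambda(T-s)}\|W^\rho(T,\cdot)-\phi\|_0+C_0\int_s^T|\rho(\tau)-\kappa|\,\md\tau .
\end{equation}
Approximate $\rho$ by a step function on a long interval $[t,T]$, and iterate \eqref{comp} backward from $\phi=0$. This shows that $W^\rho(t,\cdot)$ lies in the closure of $\cR'$.

Conversely, an element of $\cR'$ corresponds to a step function on some $[t,T]$. Approximate that step function in $L^1(t,T)$ by $\rho_k\in\cP_\lambda$ with $\rho_k=k$ on $[T,\infty)$. Then $\|W^{\rho_k}(T,\cdot)\|_0\les\|f\|_0/k$, and by \eqref{comp} the functions $W^{\rho_k}(t,\cdot)$ converge to the given element.
\end{proof}

We now describe what it means for a game to split.

\begin{definition}
A \emph{product structure} on $\R^n$ is a decomposition $T\R^n=\cD_1\oplus\dots\oplus\cD_m$, $m\ges1$, into nonzero smooth distributions with the following property. Near each point there is a chart $y=(y_1,\dots,y_m)$ onto a box, with $y_i\in\R^{\dim\cD_i}$, in which $\cD_i$ is spanned by the $y_i$-directions. Such a chart is a \emph{product chart}. A smooth function is \emph{additive} if it has the form $\sum_i\phi_i(y_i)$ in product charts.
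\end{definition}

Assume {\bf(H1)}--{\bf(H3)}. By Lemma \ref{flow} and Theorem \ref{split} below, there is a product structure, unique up to numbering, such that the finite jets of elements of $\cA$ are exactly those of additive functions. We call it the \emph{canonical product structure} of the game.

For a diffeomorphism $\Phi$, define $\Phi^*H$ by the chain rule:
$$
(\Phi^*H)\big(\cdot,D(\psi\circ\Phi),D^2(\psi\circ\Phi)\big)=H(\cdot,D\psi,D^2\psi)\circ\Phi .
$$
The same rule expresses $H$ in a chart. Under it $f$ transforms as a function, $L$ as a differential operator, and $h_j$, $j\ges2$, as a polynomial on cotangent spaces. We write $H\simeq H'$ if $H-H'$ is independent of $A$ and vanishes to infinite order at $p=0$.

\begin{theorem}\label{main}
Let two games satisfy {\bf(H1)}--{\bf(H3)}, let $\lambda$ be admissible for both, and let $x_i\in\R^{n_i}$, $i=1,2$.

{\rm(i)} Suppose that
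\begin{equation}\label{same}
W_1^\rho(0,x_1)=W_2^\rho(0,x_2)\qquad\text{for all }\rho\in\cP_\lambda .
\end{equation}
Then $n_1=n_2=:n$, and there is a unique $C^\infty$ diffeomorphism $\Phi$ of $\R^n$ such that $\Phi(x_1)=x_2$ and
\begin{equation}\label{all}
W_1^\rho(t,x)=W_2^\rho(t,\Phi(x))\qquad\text{for all }\rho\in\cP_\lambda,\ t\ges0,\ x\in\R^n .
\end{equation}
In each product chart of its canonical structure, the first game decouples:
\begin{equation}\label{dec}
H_1(y,p,A)\simeq\sum_{i=1}^mH^{(i)}(y_i,p_i,A_{ii})+\sum_{i<j}\tr\big(a_{ij}(y)A_{ji}\big),
\end{equation}
where the indices $i,j$ denote blocks. In the same chart, for some smooth matrices $c_{ij}$,
\begin{equation}\label{gauge}
(\Phi^*H_2)(y,p,A)\simeq H_1(y,p,A)+\sum_{i<j}\tr\big(c_{ij}(y)A_{ji}\big).
\end{equation}

{\rm(ii)} Suppose that both games also satisfy {\bf(H4)}. Then \eqref{same} holds if and only if there is a diffeomorphism $\Phi$ with $\Phi(x_1)=x_2$ that satisfies \eqref{gauge} in all these charts. In that case \eqref{dec} and \eqref{gauge} are equalities for small $p$.
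\end{theorem}

\begin{proof}
Let $\cR,\cV,\cA,G$ refer to $M=\R^{n_1}\sqcup\R^{n_2}$, and let $\cA_i$ be the space of the $i$-th game alone. By the minimality in the definitions, the restrictions of the elements of $\cA$ to $\R^{n_i}$ form a dense subspace of $\cA_i$. In particular, their gradients span at every point. In Steps 1--4 we assume \eqref{same}.

\step1 We move the observation point. By Lemma \ref{link}, the functional $\psi\mapsto\psi(x_1)-\psi(x_2)$ vanishes on $\cR$, and hence on $\cV$. By Lemma \ref{flow},
\begin{equation}\label{orbit}
\psi(x)=\psi(x')\quad\text{for all }\psi\in\cV\text{ and }(x,x')\in O:=\{(\gamma x_1,\gamma x_2):\gamma\in G\}.
\end{equation}
By Proposition \ref{inv}, the orbit $O$ is contained in the $G$-invariant set
$$
\mathcal Z=\{(x,x')\in\R^{n_1}\times\R^{n_2}:\ \phi(x)=\phi(x')\text{ for all }\phi\in\cA\}.
$$

\step2 We show that $O$ is the graph of a diffeomorphism. Let $(x,x')\in\mathcal Z$, and choose $\phi^1,\dots,\phi^{n_1}\in\cA$ that form a chart near $x$. The matrix $Q(\phi^i,\phi^j)$ is invertible at $x$. Its entries belong to $\cA$, so it is also invertible at $x'$. Hence $n_2\ges n_1$. By symmetry $n_1=n_2=n$, and the $\phi^i$ form a chart near $x'$ too. Near $(x,x')$, the set $\mathcal Z$ is therefore contained in the graph of the transition map between these two charts.

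For $t\in\R^n$, let $\gamma_t\in G$ be the composition of the flows of $qD\phi^1,\dots,qD\phi^n$ for times $t_1,\dots,t_n$. The map $t\mapsto\gamma_tx$ is a diffeomorphism from a small open cube onto a neighborhood $\Omega$ of $x$, and $(\gamma_tx,\gamma_tx')\in\mathcal Z$. Thus $\mathcal Z$ coincides locally with that graph, and every $G$-orbit is open in $\mathcal Z$. Orbits are path connected, so $O$ is a connected component of the manifold $\mathcal Z$. Both projections $O\to\R^n$ are local diffeomorphisms.

The same construction shows that the $G$-orbits in each copy of $\R^n$ are open, so $G$ is transitive there and the projections are onto. The part of $O$ above $\Omega$ is the disjoint union of the open sheets $\{(\gamma_tx,\gamma_tx'')\}_t$, one for each $x''$ with $(x,x'')\in O$. Hence the first projection is a covering, and likewise the second. Since $\R^n$ is simply connected, both are diffeomorphisms, and $O$ is the graph of a diffeomorphism $\Phi$.

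Now \eqref{all} follows from \eqref{orbit} and Lemma \ref{link}. If $\Phi'$ also satisfies \eqref{all} and $\Phi'(x_1)=x_2$, then Lemma \ref{link} and Proposition \ref{inv} show that its graph lies in $\mathcal Z$. This graph is connected, so it lies in $O$, and $\Phi'=\Phi$.

\step3 We prove \eqref{gauge}. Pull the second game back by $\Phi$, so that the two components of each element of $\cA$ agree. Apply this to $f$, $F_j(\phi)$ and $L\phi$, and use density. We find that the two rewards $f$ agree, and that the two versions of $F_j$ and of $L$ agree on $\cA_1$. By {\bf(H3)}, the polynomials $h_j$, $j\ges2$, agree. The difference of the two operators $L$ annihilates every $2$-jet of an additive function. In a product chart it therefore contains only the derivatives $D_{y_i}D_{y_j}$ with $i\ne j$. This is \eqref{gauge}.

\step4 We prove \eqref{dec}. In a product chart, write the operator of the first game as $L=\frac12\tr(aD^2)+\ell\cdot D$. For $\phi\in\cA_1$, the functions $\phi$, $f$, $L\phi$ and $F_l(\phi)$, $l\ges2$, are all additive. Let $\partial$ and $\partial'$ be coordinate derivatives in blocks $i\ne j$. The third-order terms in the identity $\partial\partial'L\phi=0$ are
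$$
\tfrac12\tr\big(\partial'a_{ii}\,\partial D^2_{y_i}\phi\big)+\tfrac12\tr\big(\partial a_{jj}\,\partial'D^2_{y_j}\phi\big).
$$
All additive $3$-jets occur, so $\partial'a_{ii}=0$. Thus $a_{ii}$ depends only on $y_i$, and $\ell\cdot D\phi$ is additive as well.

Let $k(y,p)$ be $\ell(y)\cdot p$ or one of the $h_l$, $l\ges2$. At a given point, the identity $\partial\partial'[k(y,D\phi)]=0$ reads
$$
(\partial+\xi\cdot D_{p_i})(\partial'+\xi'\cdot D_{p_j})k(y,p)=0,\qquad p=D\phi,\quad \xi=\partial D_{y_i}\phi,\quad \xi'=\partial'D_{y_j}\phi .
$$
Here $p,\xi,\xi'$ are arbitrary. So all mixed derivatives of $k$ between $(y_i,p_i)$ and $(y_j,p_j)$ vanish, and $k=\sum_ik_i(y_i,p_i)$. This gives \eqref{dec}. Up to a constant, $H^{(i)}$ is obtained from $H_1$ by freezing the other $y_j$ and setting the other blocks of $p$ and $A$ equal to zero.

\step5 Assume {\bf(H4)}. Both sides of \eqref{dec} and of \eqref{gauge} are analytic in $p$ near $0$, so these relations are equalities there. Conversely, let $\Phi$ satisfy \eqref{gauge} and $\Phi(x_1)=x_2$, and put
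$$
\mathcal B=\{(\phi_1,\phi_2)\in\cX:\ \phi_1\in\cA_1,\ \phi_1=\phi_2\circ\Phi\}.
$$
This closed subspace contains $1$ and $f$ and is stable under each $F_j$. If $(\phi_1,\phi_2)\in\mathcal B$, then $P_t\phi_1\in\cA_1$ is additive. By \eqref{gauge}, $(P_t\phi_1)\circ\Phi^{-1}$ is a bounded classical solution of the equation $\partial_tw=Lw$ of the second game. By uniqueness it equals $P_t\phi_2$. Hence $\mathcal B$ is stable under $P_t$, and $\cA\subset\mathcal B$. Lemma \ref{analytic} gives $\cR\subset\mathcal B$, and Lemma \ref{link} gives \eqref{same}.
\end{proof}

It remains to construct the canonical product structure. The proof below does not use Theorem \ref{main}. The spaces of leading terms that appear in it are the usual tool in the study of transitive pseudogroups \cite{SS}. Boundedness is essential: polynomials of degree at most two, with constant $q$, have all the other required properties but violate the conclusion.

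\begin{theorem}\label{split}
Let $q$ be a symmetric matrix field of class $C_b^\infty$ on $\R^n$, invertible at every point. Let $\cA\subset C_b^\infty(\R^n)$ be a linear space that contains the constants and whose gradients span $\R^n$ at every point. Suppose that $\cA$ is stable under $Q(\phi,\psi)=\langle qD\phi,D\psi\rangle$ and under composition with the group $G$ generated by the flows of $qD\phi$, $\phi\in\cA$. Then there is a product structure, unique up to numbering, such that
\begin{itemize}
\item[\rm(i)] every element of $\cA$ is additive;
\item[\rm(ii)] for every $x$ and $k$, each additive function defined near $x$ agrees to order $k$ at $x$ with an element of $\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
Below, ``invariant'' means $G$-invariant. Compositions $\gamma_t$ of $n$ flows give local parametrizations $t\mapsto\gamma_tx$ of $\R^n$. So $G$ is transitive, and every invariant family of tangent subspaces is a smooth distribution.

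Let $J_x^k$ be the space of $k$-th derivatives at $x$ of those $\phi\in\cA$ whose derivatives of orders $1,\dots,k-1$ vanish at $x$. These spaces do not depend on the chart, and they form an invariant family. Put $J=J^2$. We use three observations.

(a) Let $\phi,\psi\in\cA$ be critical at $x$, with Hessians $A,A'$. The flow of $qD\phi$ fixes $x$ and has differential $e^{tqA}$ there. Also, $Q(\phi,\psi)$ is critical at $x$, with Hessian $AqA'+A'qA\in J_x$. In particular, $qJ_x$ contains the positive powers of its elements, and its elements preserve each invariant distribution at $x$.

(b) Call a chart an $\cA$-chart if its coordinates belong to $\cA$. In such a chart, $J_y$ is the set of all Hessians $D^2\phi(y)$, $\phi\in\cA$, since linear functions can be subtracted.

(c) Suppose that the Hessians of a family of functions on an open subset of $\R^n$ have a common kernel $\mathcal K$ of constant dimension. Then $\mathcal K$ is integrable and its leaves are open pieces of affine subspaces; compare \cite{HN}. Indeed, take sections $\xi,\eta$ of $\mathcal K$ and a constant vector $e$. Differentiating $D^2\phi(\xi,\eta)=0$ along $e$ gives $D^3\phi(e,\xi,\eta)=0$. Differentiating $D^2\phi(\eta,e)=0$ along $\xi$ then gives $\partial_\xi\eta\in\mathcal K$.

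\step1 The common kernel $\mathcal K_x$ of the forms in $J_x$ is zero.

Suppose that this invariant distribution has dimension $l\ges1$. By (b) and (c) it is integrable, and in $\cA$-charts each $\phi\in\cA$ is affine along its leaves. Fix a connected leaf $\Lambda$. If the differential of $\phi|_\Lambda$ vanishes at one point, then $\phi|_\Lambda$ is constant. Choose $\psi\in\cA^l$ such that $\psi|_\Lambda$ has an invertible differential at one point. It follows that $\psi|_\Lambda$ is a local diffeomorphism, and that each $\phi|_\Lambda$ is an affine function of $\psi$. The set $\Omega=\psi(\Lambda)\subset\R^l$ is open and bounded.

The stabilizer of $\Lambda$ in $G$ is transitive on $\Lambda$. It therefore induces a transitive group of affine bijections of $\Omega$. These preserve the uniform distribution on $\Omega$, and hence its mean $z_0$ and covariance matrix $C$. So $\langle C^{-1}(z-z_0),z-z_0\rangle$ is constant on the open set $\Omega$, which is impossible.

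\step2 For every $x$ and every tangent vector $e\ne0$,
\begin{equation}\label{unb}
\sup\{|D\phi(x)\cdot e|:\ \phi\in\cA,\ \|\phi\|_0\les1\}=\infty .
\end{equation}
The vectors for which the supremum is finite form a subspace, on which it is a norm. By (a), $e^{tqA}$ preserves this subspace and its norm for every $A\in J_x$. The restriction $\alpha$ of $qA$ is thus diagonalizable over $\mathbb C$ with purely imaginary eigenvalues. The same applies to $\alpha^2$, whose eigenvalues are real. Hence $\alpha=0$. The subspace lies in $\mathcal K_x$, which is zero.

\step3 For every $x$ there is $\gamma\in G$ with $\gamma(x)=x$ and $D\gamma(x)=2I$.

Let $l$ be the largest rank of a form in $J_x$; it does not depend on $x$. Suppose that $l<n$. In an $\cA$-chart, choose $\phi\in\cA$ whose Hessian has rank $l$ at a point, and hence nearby. For $\psi\in\cA$, the form $D^2\phi+\e D^2\psi$ has rank at most $l$ for every $\e$. Restrict it to the span of a complement of $\ker D^2\phi$ and a nonzero vector $e\in\ker D^2\phi$. The coefficient of $\e$ in the determinant gives $D^2\psi(e,e)=0$. By (c), applied to $\phi$ alone, there is a line segment on which every $\psi\in\cA$ is affine. This contradicts \eqref{unb}.

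So $qJ_x$ has an invertible element. By (a) and the Cayley--Hamilton theorem it contains $I$, and (a) provides $\gamma$.

As a consequence, every invariant distribution $\cD$ is integrable. Indeed, the Lie bracket modulo $\cD$ is an invariant bilinear map $\tau:\cD_x\times\cD_x\to\R^n/\cD_x$, and invariance under $\gamma$ gives $4\tau=2\tau$.

\step4 Let $\cD\ne0$ be an invariant distribution and let $k\ges2$. Then some element of $J^k_x$ restricts on $\cD_x$ to $\xi^{\otimes k}$, where $\xi$ is a nonzero linear form on $\cD_x$.

Let $\Lambda$ be the leaf through $x$, take $\gamma$ from Step 3, and put $\gamma^*\phi=\phi\circ\gamma$. For $\phi\in\cA$, the function
$$
\widehat\phi=\prod_{l=1}^{k-1}(\gamma^*-2^l)\,\phi\in\cA
$$
has vanishing derivatives of orders $1,\dots,k-1$ at $x$. Suppose that $\phi|_\Lambda$ has this property too. Since $\gamma\Lambda=\Lambda$, the $k$-th derivative of $\widehat\phi|_\Lambda$ at $x$ is then $\prod_{l=1}^{k-1}(2^k-2^l)$ times that of $\phi|_\Lambda$. So if the claim fails, no $\phi|_\Lambda$ has a $k$-jet at $x$ of the form $(0,\dots,0,\xi^{\otimes k})$ with $\xi\ne0$.

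The $k$-jets of the functions $\phi|_\Lambda$ form a smooth subbundle of the $k$-jet bundle of $\Lambda$, because the stabilizer of $\Lambda$ is transitive on it. A local frame of its annihilator consists of real differential operators $R_1,\dots,R_s$ of order at most $k$ that kill every $\phi|_\Lambda$. If the claim fails, their symbols of order $k$ have no common zero $\xi\ne0$ at $x$. Then $\sum_iR_i^2$ is elliptic near $x$. Interior elliptic estimates give $|D\phi(x)\cdot e|\les C|e|\,\|\phi\|_0$ for $\phi\in\cA$ and $e\in\cD_x$, contradicting \eqref{unb}.

\step5 The set $\Sigma_x=\{\xi:\xi\otimes\xi\in J_x\}$ is the union of mutually $q$-orthogonal subspaces $E_1,\dots,E_m$, whose direct sum is the cotangent space.

Let $E$ be the span of $\Sigma$, and let $\cD$ be its annihilator, which is an invariant distribution. With respect to the form $q^{-1}$ we have $\cD^\perp=qE$. Each $qA$, $A\in J$, preserves $\cD$, so $A(\cD,\cD^\perp)=0$. Hence $\cD\cap\cD^\perp$ lies in the invariant distribution
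$$
\{e\in\cD:\ A(e,\cD)=0\ \text{ for all }A\in J\},
$$
which is zero by Step 4. Thus $q$ is nondegenerate on $E$.

Join two nonzero elements $\xi,\eta\in\Sigma_x$ by an edge if $q(\xi,\eta)\ne0$. Write $\eta\odot\zeta=\eta\otimes\zeta+\zeta\otimes\eta$. By (a), if $\xi\in\Sigma_x$ and $\eta\odot\zeta\in J_x$, then
$$
q(\xi,\eta)\,\xi\odot\zeta+q(\xi,\zeta)\,\xi\odot\eta\in J_x .
$$
Taking $\zeta=\eta$ shows that $\xi\odot\eta\in J_x$ for adjacent $\xi,\eta$. Induction along paths extends this to any two elements of a connected component. Let $E_i$ be the spans of the components. Their symmetric squares $S^2E_i$ lie in $J_x$, so $\Sigma_x$ is the union of the $E_i$ and $\{0\}$. The $E_i$ are mutually orthogonal. Since $q$ is nondegenerate on $E$, their sum is direct and $q$ is nondegenerate on each of them.

The projection $\pi$ onto $\cD^\perp$ along $\cD$ thus belongs to $q\big(\bigoplus_iS^2E_i\big)\subset qJ_x$. It commutes with every $qA$, so $(I-\pi)qA\in qJ_x$ by (a). If $\cD\ne0$, Step 4 gives $A\in J_x$ whose restriction to $\cD_x$ is a nonzero square. Then $q^{-1}(I-\pi)qA=\xi\otimes\xi$ belongs to $J_x$, with $\xi|_{\cD_x}\ne0$. This contradicts the definition of $\cD$, so $\cD=0$.

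\step6 We construct the product structure and prove (i).

The $E_i$ are the maximal subspaces contained in $\Sigma_x$, so $G$ transports their unordered family. By means of the maps $\gamma_t$, they form smooth subbundles locally. Since $\R^n$ is simply connected they can be numbered globally, and by continuity the flows preserve the numbering. The annihilator of each $E_i$ is then invariant, and hence integrable. So $E_i$ is locally spanned by the differentials of a block of functions $y_i$. These blocks form product charts for the invariant distributions $\cD_i=qE_i$; here $\cD_i$ is also the annihilator of $\bigoplus_{j\ne i}E_j$.

Each $qA$, $A\in J_x$, preserves the $\cD_i$, so $A$ is block diagonal. The map $\gamma$ of Step 3 acts separately on each block of a product chart near $x$. For $\phi\in\cA$, the function $\gamma^*\phi-2\phi$ is critical at $x$, and the off-diagonal blocks of its Hessian are $2D_{y_i}D_{y_j}\phi(x)$. These must vanish, which proves (i).

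\step7 We prove (ii). By (i), $J^k_x\subset\bigoplus_iS^kE_i$ for $k\ges2$. By (a), $J_x^k$ is a module over the Lie algebra generated by $qS^2E_i$. The operators in $qS^2E_i$ are all the self-adjoint operators on $\cD_i$, extended by zero, and together with their commutators they span $\mathfrak{gl}(\cD_i)$. Step 4 gives an element of $J_x^k$ with a nonzero component in $S^kE_i$. The identity of $\mathfrak{gl}(\cD_i)$ isolates that component, up to the factor $k$. Since $S^kE_i$ is irreducible, $S^kE_i\subset J_x^k$. Thus $J_x^k=\bigoplus_iS^kE_i$, and (ii) follows by induction on $k$.

Finally, for any product structure satisfying (i) and (ii), the spans of the $\md y_i$ are the maximal subspaces in $\Sigma_x$. This gives uniqueness.
\end{proof}

We next list cases in which no correlation is hidden.

\begin{corollary}\label{full}
Under the assumptions of Theorem \ref{main}{\rm(i)}, we have $\Phi^*H_2\simeq H_1$ in each of the following cases.
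\begin{itemize}
\item[\rm(i)] $n_1=1$.
\item[\rm(ii)] For the first game, there is one point $x$ at which the pairs $(DP_sf(x),D^2P_sf(x))$, $s\ges0$, span the space of all pairs consisting of a vector and a symmetric matrix.
\item[\rm(iii)] In each game, $q(x)$ is a scalar multiple of $a(x)$ at every point. The multiples need not be known or assumed equal.
\end{itemize}
\end{corollary}

\begin{proof}
In the first two cases $m=1$. In the third, $q_1=\Phi^*q_2$ is block diagonal. Hence so are $a_1$ and $\Phi^*a_2$, and all $c_{ij}$ vanish.
\end{proof}

Case (iii) includes recursive utilities without controls whose generator is $f(x)+\varphi(|z|^2)$, with $\varphi$ smooth and $\varphi'(0)\ne0$. If the multiple is a known constant, one conclusion survives without observability.

\begin{corollary}\label{law}
Let two games satisfy {\bf(H1)}--{\bf(H2)}, with $q_i=\theta a_i$ for the same constant $\theta\ne0$. Assume \eqref{same} for an admissible $\lambda$. Let $\bar X^i$ be the diffusion started at $x_i$ and generated by the operator $L$ of the $i$-th game. Then the processes $(f_1(\bar X^1_t))_{t\ges0}$ and $(f_2(\bar X^2_t))_{t\ges0}$ have the same law.
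\end{corollary}

\begin{proof}
We use the cumulant recursion, as in \cite{FGR}. Let $\psi(\e)$ be a smooth curve in $\cX$ with $\psi(0)=0$ and Taylor coefficients $\psi_j\in\cA$. The function $w(t)=\log P_te^{\psi(\e)}$ vanishes at $\e=0$ and solves $\partial_tw=Lw+\frac1{2\theta}Q(w,w)$. Its Taylor coefficients satisfy
$$
w_j(t)=P_t\psi_j+\frac1{2\theta}\sum_{l=1}^{j-1}\int_0^tP_{t-s}Q\big(w_l(s),w_{j-l}(s)\big)\,\md s,
$$
so they belong to $\cA$. By the Markov property and induction on the number of times, every cumulant of a finite sum $\sum_lc_lf(\bar X_{t_l})$ belongs to $\cA$ as a function of the starting point. Step 1 of the proof of Theorem \ref{main} does not use {\bf(H3)}, so these cumulants agree at $x_1$ and $x_2$. The sums are bounded, so their laws agree. The Cram\'er--Wold theorem completes the proof.
\end{proof}

We close with examples that show the role of each ingredient.

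\begin{remark}[Correlations can be invisible]\label{ex1}
Take $n=2$, $U=V=[-1,1]$, $b=(u,v)$ and $g=f(x)-\frac12u^2+\frac12v^2$, where $x=(x^1,x^2)$ and
$$
f(x)=\cos x^1+\sin2x^1+\cos3x^2+\sin6x^2,\qquad
a=\begin{pmatrix}1&c(x)\\ c(x)&1\end{pmatrix},\qquad \sigma=a^{1/2}.
$$
Here $c\in C_b^\infty$ and $|c|\les\frac12$. Then $h=f+\frac12(p_1^2-p_2^2)$ for $|p|\les1$. The four terms of $f$ are eigenfunctions of $L$ with distinct eigenvalues, and their gradients span $\R^2$ everywhere. So {\bf(H1)}--{\bf(H4)} hold. Every element of $\cR$ is a function of $x^1$ plus a function of $x^2$, and does not depend on $c$. By the approximation in Lemma \ref{link}, no $W^\rho$ depends on $c$.
\end{remark}

\begin{remark}[Large constant rates do not suffice]
Take $c=0$ in Remark \ref{ex1}, and let $w_\e$ be the value for the constant rate $1/\e$. For small $\e$,
$$
w_\e=\e R_\e\big(f+F_2(w_\e)\big),\qquad R_\e=(1-\tfrac\e2\Delta)^{-1}.
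$$
We have $\|R_\e\phi\|_k\les\min\{\|\phi\|_k,C_k\e^{-1/2}\|\phi\|_{k-1}\}$. The contraction principle gives $w_\e=O(\e)$ in every $C^k$, with smooth dependence on $\e>0$. Differentiating the equation $j$ times in $\e$ expresses $(1-\frac\e2\Delta)\partial_\e^jw_\e-\e Q(w_\e,\partial_\e^jw_\e)$ through lower $\e$-derivatives. By induction, each $\partial_\e^jw_\e$ is bounded in every $C^k$ as $\e\downarrow0$. So $w_\e(x)$ extends smoothly across $\e=0$, with $\partial_\e w_\e=f$ there.

Since $\partial_1f(0)\ne0$, the inverse function theorem gives a smooth $\zeta$ such that $\zeta(x,0)=0$ and $\partial_2w_\e=\zeta(x,\partial_1w_\e)$ for small $x$ and $\e$. Add to $g$ the term
$$
\chi(x,z)\big(z_2-\zeta(x,z_1)\big)^3,
$$
where $\chi$ is a smooth cutoff with small support that equals $1$ near $(0,0)$. The new game has the same $f$, $L$ and $q$, so it satisfies {\bf(H1)}--{\bf(H3)}. By uniqueness for \eqref{hjbi}, it has the same value at every state for every large constant rate. However, $h_3\equiv0$ in the first game and not in the second. By Theorem \ref{main}, for any pair of initial states and any large $\lambda$, some $\rho\in\cP_\lambda$ distinguishes the two games.
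\end{remark}

\begin{remark}[The nondegeneracy assumptions]
Condition {\bf(H3)} cannot be dropped: adding an independent controlled coordinate with quadratic cost and zero reward changes the dimension but not the values. Invertibility of $q$ cannot be dropped even at a single point. Take $n=1$, $b=0$, $\sigma=1$ and $g=c\,(2-\cos z)\tanh x$, with a constant $c>0$. Then $f=q=c\tanh x$, so {\bf(H3)} holds and $q$ vanishes only at $0$. By uniqueness $W^\rho(t,\cdot)$ is odd, and $W^\rho(0,0)=0$ for all $\rho$ and $c$. Yet the range of $f$ depends on $c$, so no diffeomorphism relates two of these games.
\end{remark}

\end{document}
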